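# How Much Volume Can a Learned Ground Metric Save in Optimal Transport Conformal Prediction?

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum-volume optimal transport conformal prediction shrinks a prediction region by learning a Mahalanobis ground cost. We determine how large the saving can be. For log-concave scores in $\mathbb R^d$, the uniform reference on the ball and miscoverage level $\alpha$, the largest possible gain in population root volume is of order $\min\{d,\log(d/\alpha)\}$. Every metric comes within this factor of the highest-density region, however anisotropic the scores are. We also show that transport between log-concave laws preserves halfspace depth up to a power depending only on $d$. Both results rest on an explicit, affine-invariant bound for the Hessian of a Brenier potential in terms of its own second differences. The bound holds for every pair of log-concave laws.

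## 1 Introduction

Conformal prediction (CP) guarantees coverage whichever rule is used to rank the scores, so competing rules are judged by the size of their prediction sets. For a residual score in $\mathbb R^d$ with law $P$, optimal transport (OT) supplies such a rule: transport $P$ to a radial reference law $Q$, and rank a score by the norm of its image.

Zhang et al. (2026) recently proposed Minimum-Volume OTCP (MV-OTCP). It computes the transport map $T_M$ under the cost $c_M(y,u)=(y-u)^\top M(y-u)$, and chooses $M\succ0$ to minimize
$$
\mathcal J_P(M)=\mathsf{Leb}\{T_M^{-1}(\mathbb B_{1-\alpha})\}.
$$
Here $\mathbb B_{1-\alpha}$ is the centered ball of $Q$-probability $1-\alpha$. In their aspect-ratio experiment, the saving over the Euclidean cost keeps growing as the residual law is stretched. Their theory confines $M$ to a compact set and does not bound the saving.

This raises a question: *how much can the ground metric matter?* Stretching the data is equivalent to letting $M$ degenerate. An answer therefore needs pointwise estimates for $T_M$ that do not involve the condition number. This paper makes three contributions.

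- We prove that a Brenier potential between any two log-concave laws has its second derivatives bounded by its second differences, with an explicit constant.
- We deduce that the largest gain from metric learning, in root volume, is of order $\min\{d,\log(d/\alpha)\}$ for log-concave scores and the uniform reference on the ball. The upper bound can fail if either law is not log-concave.
- We show that Monge–Kantorovich depth and halfspace depth are polynomially equivalent for log-concave laws, uniformly in $M$. Hence the region of one metric at miscoverage $\alpha$ lies inside the region of any other at miscoverage $\alpha^{C_d}$.

## 2 Related work

**Transport-based prediction regions.** OT ranks and quantiles are due to Chernozhukov et al. (2017) and Hallin et al. (2021). They were conformalized by Thurin et al. (2025), Klein et al. (2025) and Ndiaye (2025). Volume optimality is known under a radiality condition (Kondratyev et al., 2025), and for elliptical scores with the matching metric (Zhang et al., 2026, Example 3.1). These results concern a correctly matched geometry, whereas ours cover every metric. Avella-Medina and González-Sanz (2024) relate the breakdown point of a transport quantile to halfspace depth in the reference law. We compare that depth with depth in the score law.

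**Second-derivative estimates for Brenier maps.** Interior regularity goes back to Caffarelli (1992), with constants depending on the geometry of the two laws. Explicit bounds usually require an upper bound on the Hessian of the source potential (Caffarelli, 2000; Colombo and Fathi, 2021). The closest result is that of Gwóźdź (2026, Theorem 1.1). For such sources and compactly supported log-concave targets, she bounds each directional second derivative by the width of the target, with no dependence on $d$. Her hypothesis excludes the uniform law on a ball. Our estimate allows any log-concave source and unbounded targets, at the price of a factor $d$. For general log-concave pairs, Klartag and Kolesnikov (2015) control the distribution of the Hessian eigenvalues, but not their pointwise values.

**Two-point methods.** Our proof uses doubling of variables (Ishii and Lions, 1990; Andrews and Clutterbuck, 2011) and reflection coupling (Lindvall and Rogers, 1986). Couplings of two inverse Hessians appear in Gwóźdź (2026), and in work of Hung, Liu and Trudinger on interior Monge–Ampère estimates described in her Section 1.5. The diffusion operator we use is studied by Kolesnikov (2014). The quantity $\langle x-x',\nabla\psi(x)-\nabla\psi(x')\rangle$ serves as a squared distance in Collins and Tong (2025). Our lower bounds use the Knothe–Rosenblatt limit of Carlier et al. (2010).

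## 3 Volume over all ground metrics

### 3.1 Recap of the population objective

Throughout, $d\ge2$ and $0<\alpha\le1/2$. All laws have densities and finite second moments. The letters $c,C$ denote positive universal constants, while $c_d,C_d$ depend only on $d$. We write $B(x,r)$ for an open ball.

For a log-concave law $\mu$, let $f_\mu$ be its upper semicontinuous density and $\Omega_\mu$ the interior of its support. Put
$$
w_\mu(x)=\log\{\|f_\mu\|_\infty/f_\mu(x)\}.
$$
This function is convex and lower semicontinuous, with minimum $0$.

Up to terms in a single variable, $c_M(y,u)=-2\langle My,u\rangle$. The almost-everywhere inverse of $T_M$ is therefore
$$
G_M=M^{-1}\nabla\psi_M ,
$$
where $\nabla\psi_M$ is the Brenier map from $Q$ to $M_\#P$. We regard $T_M$ as defined on $\{f_P>0\}$, and write $q_\star$ for the radius of $\mathbb B_{1-\alpha}$.

Let $\mathcal V_P=\inf\{\mathsf{Leb}(A):P(A)\ge1-\alpha\}$ be the volume of the highest-density region. Define the root-volume ratio and the gain from metric learning by
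$$
R_P(M)=\left\{\frac{\mathcal J_P(M)}{\mathcal V_P}\right\}^{1/d},
\qquad
\mathsf{Gain}(P)=\frac{R_P(I)}{\inf_{M\succ0}R_P(M)} .
$$
We have $R_P(M)\ge1$, and the formula for $G_M$ gives
$$
R_P(M)=R_{M_\#P}(I). \tag{1}
$$

### 3.2 A Hessian bound free of the condition number

**Theorem 3.1 (Second differences control the Hessian).** *Let $\mu,\nu$ be log-concave, and let $\nabla\psi$ be the Brenier map from $\mu$ to $\nu$. Then $\psi\in C^{1,1}_{\rm loc}(\Omega_\mu)$. For every $h\in\mathbb R^d$ and almost every $x$ with $x\pm h\in\Omega_\mu$,*
$$
h^\top\nabla^2\psi(x)\,h\le
\left\{d+\frac{w_\mu(x+h)+w_\mu(x-h)}2\right\}
\{\psi(x+h)+\psi(x-h)-2\psi(x)\}. \tag{2}
$$

If $\mu$ is uniform on a convex body, the first factor on the right equals $d$. The target does not enter this factor at all. The estimate treats each direction separately, so a thin direction of $\nu$ is not charged for a wide one. Multiplying the directional bounds gives the following.

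**Lemma 3.1 (Density at the image point).** *In the setting of Theorem 3.1, suppose $w_\mu\le v$ on $B(x_0,r)$. Then*
$$
w_\nu\{\nabla\psi(x_0)\}\le 2v+2d\log\frac{16d^2(d+v)}{r\,\|f_\mu\|_\infty^{1/d}} .
$$

### 3.3 The sharp gain from metric learning

**Theorem 3.2 (Largest possible gain).**

*(i) Let $Q$ be radial and log-concave. For every log-concave $P$ and every $M\succ0$,*
$$
R_P(M)\le C\min\{d,\log(d/\alpha)\}.
$$
*If $Q$ is uniform on the ball, then moreover*
$$
f_P\ge\left(\frac{\alpha}{32d^4}\right)^{2d}\|f_P\|_\infty
\quad\text{on }G_M(\mathbb B_{1-\alpha}). \tag{3}
$$

*(ii) If $Q$ is uniform on the ball, then*
$$
c\min\{d,\log(d/\alpha)\}\le\sup_{P\text{ log-concave}}\mathsf{Gain}(P)\le C\min\{d,\log(d/\alpha)\}.
$$
*The lower bound already holds over elliptical log-concave laws.*

In a fixed dimension, the benefit of metric learning for log-concave scores thus saturates: neither anisotropy nor a high coverage level can make it unbounded. At a fixed coverage level it can grow with the dimension, but only like $\log d$ per coordinate.

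The bound (3) also shows that the volume integrand $\mathbf 1\{u\in\mathbb B_{1-\alpha}\}/f_P\{G_M(u)\}$ of Zhang et al. is bounded over all $M\succ0$, without eigenvalue constraints. If the conditional score laws are log-concave, the theorem applies at each covariate value to their individualized method.

### 3.4 The role of log-concavity

The *spherical uniform* law has uniform radius on $(0,1)$ and an independent uniform direction. Its density is proportional to $\|u\|^{1-d}$ on the unit ball, so it is not log-concave.

**Proposition 3.1 (Both hypotheses matter).**

*(i) If $Q$ is spherical uniform, some elliptical log-concave $P$ has*
$$
\mathsf{Gain}(P)\ge \frac{c\,d^2}{d+\log(1/\alpha)} .
$$

*(ii) If $Q$ is uniform on the ball, then for each fixed $d$ and $\alpha$ the gain is unbounded over elliptical laws with a nonincreasing density generator.*

The spherical uniform is the usual reference for center-outward quantiles, and the one used in the experiments of Zhang et al. At fixed $\alpha$, a poor metric can then cost a factor of order $d$ in root volume. With the uniform reference on the ball, the worst case drops to order $\log d$.

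## 4 Shape over all ground metrics

A volume bound does not exclude long thin spikes or deep indentations. To control these, consider the halfspace (Tukey) depth
$$
D_P(y)=\inf\{P(H):H\text{ is a closed halfspace containing }y\}\le\tfrac12 .
$$
The Monge–Kantorovich depth of $y$ under the metric $M$ is $D_Q\{T_M(y)\}$.

**Theorem 4.1 (Equivalence of depths).** *Let $P,Q$ be log-concave and $M\succ0$. Then $G_M$ is a homeomorphism from $\Omega_Q$ onto $\Omega_P$, and*
$$
D_Q(u)^{C_d}\le D_P\{G_M(u)\}\le D_Q(u)^{1/C_d},\qquad u\in\Omega_Q .
$$

A power is unavoidable. Take $Q$ uniform on the ball, $P$ standard Gaussian and $M=I$. On the contour of level $1-\alpha$, the two depths are $\alpha^{(d+1)/2+o(1)}$ and $\alpha^{1+o(1)}$ as $\alpha\to0$.

**Corollary 4.1 (Change of metric versus change of level).** *If in addition $Q$ is radial, then for all $M,M'\succ0$,*
$$
G_M(\mathbb B_{1-\alpha})\subseteq G_{M'}(\mathbb B_{1-\alpha^{C_d}}).
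$$

## 5 Discussion

For log-concave scores and references, the ground metric has a limited effect on both the volume and the shape of an OT prediction region. For the uniform reference on the ball, the largest effect on root volume is determined up to universal constants.

The results concern the population regions that MV-OTCP targets, and the constants have not been optimized. We do not know the sharp order for a Gaussian reference, or whether Proposition 3.1(i) has a matching upper bound.

## A Preliminaries

Besides Brenier's theorem, we use the following published results.

- **(F1)** Let $V,W$ be smooth on $\mathbb R^d$, with Hessians between $\epsilon I$ and $\epsilon^{-1}I$. The Brenier potential from $e^{-V}$ to $e^{-W}$ is smooth, and $\epsilon I\preceq\nabla^2\psi\preceq\epsilon^{-1}I$ (Caffarelli, 2000; Cordero-Erausquin and Figalli, 2019).
- **(F2)** A Brenier map satisfies $f_\mu=f_\nu(\nabla\psi)\det\nabla^2\psi$ $\mu$-almost everywhere (McCann, 1997).
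- **(F3)** If the marginals converge weakly with bounded second moments, and the limiting optimal plan is unique, then the optimal plans converge weakly to it (Villani, 2009, Theorem 5.20).
- **(F4)** Let $M_\epsilon=\operatorname{diag}(1,\epsilon,\dots,\epsilon^{d-1})$. If $P,Q$ have densities and finite second moments, then $T_{M_\epsilon}$ converges in $L^2(P)$, as $\epsilon\to0$, to the Knothe–Rosenblatt map. This map matches the conditional quantiles of coordinates $1,\dots,d$ in turn (Carlier et al., 2010, Theorem 2.1).
- **(F5)** Let $\mu$ be log-concave with mean zero and identity covariance. Its one-dimensional marginal densities are at most $1$. Also $c_d\le\|f_\mu\|_\infty\le C_d$ and $\|x\|\le C_d\{1+w_\mu(x)\}$ (see Lovász and Vempala, 2007, Section 5).

We also need three elementary facts. Let $\mu$ be log-concave with mode $x_*$. By convexity,
$$
\{w_\mu\le t\}-x_*\subseteq (t/s)\big(\{w_\mu\le s\}-x_*\big),\qquad t\ge s>0. \tag{4}
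$$
Similarly, $w_\mu(x_*+z/2)\le w_\mu(x_*+z)/2$ gives $\int e^{w_\mu/2}\,d\mu\le2^d$. Hence
$$
\mu\{w_\mu\ge t\}\le2^de^{-t/2}. \tag{5}
$$
Finally, every convex body $L$ has an orthonormal basis in whose directions its widths $\ell_i$ satisfy
$$
\ell_1\cdots\ell_d\le d!\,\mathsf{Leb}(L). \tag{6}
$$
To see this, take the first direction along a diameter. By Steiner symmetrization, $\mathsf{Leb}(L)$ is at least $\ell_1/d$ times the volume of the projection of $L$ along that direction. Then apply induction to the projection.

## B Proofs

### B.1 Proof of Theorem 3.1

In Steps 1–3, assume that $\mu=e^{-V}$ and $\nu=e^{-W}$ are as in (F1). Write $y=\nabla\psi(x)$ and $H=\nabla^2\psi(x)$, and let $y',H'$ be the same objects at $x'$.

**Step 1: Linearize the equation.** Define
$$
\mathcal Lg=\operatorname{tr}(H^{-1}\nabla^2g)-\langle\nabla W(y),\nabla g\rangle .
$$
The definition of $\mathcal L$ and the derivative of $\log\det H=W(y)-V(x)$ give, coordinatewise,
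$$
\mathcal Lx=-\nabla W(y),\qquad \mathcal Ly=-\nabla V(x). \tag{7}
$$
For $a\in\mathbb R^d$, put $\phi_a(x)=\psi(a)-\psi(x)-\langle y,a-x\rangle\ge0$. Then $\nabla\phi_a=H(x-a)$, and convexity of $V$ yields
$$
\mathcal L\phi_a=d+\langle x-a,\mathcal Ly\rangle=d+\langle a-x,\nabla V(x)\rangle\le d+w_\mu(a). \tag{8}
$$

**Step 2: Couple two points.** Let $\rho(x,x')=\langle x-x',y-y'\rangle^{1/2}$. It is smooth and positive off the diagonal. Fix $x\ne x'$. Diagonalizing $H$ and $H'$ simultaneously and rescaling, we find an invertible $A$ and a diagonal $S\succ0$ with
$$
A^\top HA=S^2,\qquad A^\top H'A=S^{-2}.
$$
Put $\zeta=A^{-1}(x-x')+A^\top(y-y')$. The two summands have inner product $\rho^2$, so $\|\zeta\|^2\ge4\rho^2$. Choose an orthonormal basis $n_1,\dots,n_d$ such that $z=(S+S^{-1})n_1$ is parallel to $\zeta$. Note that $\|z\|\ge2$. Set
$$
p_k=AS^{-1}n_k\ \ (k\ge1),\qquad p_1'=-ASn_1,\qquad p_k'=ASn_k\ \ (k\ge2).
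$$
Then $\sum_kp_kp_k^\top=H^{-1}$ and $\sum_kp_k'p_k'^\top=H'^{-1}$.

Let $\partial_k$ be the derivative in the constant direction $(p_k,p_k')\in\mathbb R^{2d}$. At the fixed pair, define
$$
\widehat{\mathcal L}g=\sum_k\partial_k^2g-\langle\nabla W(y),\nabla_xg\rangle-\langle\nabla W(y'),\nabla_{x'}g\rangle .
$$
This operator agrees with $\mathcal L$ on functions of $x$ alone or of $x'$ alone. By construction,
$$
\partial_1(x-x')=Az,\qquad \partial_1(y-y')=A^{-\top}z,
$$
and for $k\ge2$,
$$
\langle\partial_k(x-x'),\partial_k(y-y')\rangle=-\|(S-S^{-1})n_k\|^2\le0 .
$$
The product rule, (7) and convexity of $V$ and $W$ now give
$$
\widehat{\mathcal L}\rho^2\le-\langle\nabla W(y)-\nabla W(y'),y-y'\rangle-\langle x-x',\nabla V(x)-\nabla V(x')\rangle+2\|z\|^2\le2\|z\|^2 .
$$
Moreover $\partial_1\rho^2=\langle z,\zeta\rangle$, so $(\partial_1\rho)^2=\|z\|^2\|\zeta\|^2/(4\rho^2)\ge\|z\|^2$. Since $\widehat{\mathcal L}\rho^2=2\rho\,\widehat{\mathcal L}\rho+2\sum_k(\partial_k\rho)^2$, we obtain
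$$
\widehat{\mathcal L}\rho\le0,\qquad \sum_k(\partial_k\rho)^2\ge4. \tag{9}
$$

**Step 3: Apply the maximum principle.** Fix $x_0$ and $h\neq0$. Put $a=x_0+h$, $b=x_0-h$ and
$$
\Delta=\psi(a)+\psi(b)-2\psi(x_0)>0,\qquad K=d+\tfrac12\{w_\mu(a)+w_\mu(b)\}.
$$
For $\kappa>\sqrt K/2$, consider
$$
\Phi(x,x')=\phi_a(x)+\phi_b(x')-\{\sqrt\Delta-\kappa\rho(x,x')\}_+^2 .
$$
We claim that $\Phi\ge0$. By (F1), $\phi_a$ and $\phi_b$ grow quadratically, so $\Phi$ attains its minimum. On the diagonal, $\Phi(x,x)=2\phi_{x_0}(x)\ge0$. A negative minimum must therefore occur where $0<\kappa\rho<\sqrt\Delta$.

At such a point $\Phi$ is smooth, and minimality gives $\widehat{\mathcal L}\Phi\ge0$. But (8) and (9) give
$$
\widehat{\mathcal L}\Phi\le2K+2\kappa(\sqrt\Delta-\kappa\rho)\widehat{\mathcal L}\rho-2\kappa^2\sum_k(\partial_k\rho)^2\le2K-8\kappa^2<0 .
$$
This contradiction proves the claim.

Let $\eta=h^\top\nabla^2\psi(x_0)h$. As $t\downarrow0$, we have $\rho(x_0+th,x_0-th)=2t\sqrt\eta+o(t)$. Hence
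$$
0\le\Phi(x_0+th,x_0-th)=-2t\eta+4t\kappa\sqrt{\Delta\eta}+o(t).
$$
Thus $\eta\le4\kappa^2\Delta$. Letting $\kappa\downarrow\sqrt K/2$ proves (2).

**Step 4: Remove the smoothness assumption.** Let $\mu_n$ have density proportional to $(f_\mu*\gamma_n)e^{-\|x\|^2/n}$, where $\gamma_n$ is the $N(0,I/n)$ density. Define $\nu_n$ likewise. By Prékopa's theorem, their potentials have Hessians between $(2/n)I$ and $(n+2/n)I$, so Steps 1–3 apply.

The densities $f_{\mu_n}$ converge to $f_\mu$ locally uniformly on $\Omega_\mu$, and $\limsup_n\|f_{\mu_n}\|_\infty\le\|f_\mu\|_\infty$. Hence $w_{\mu_n}\le w_\mu+o(1)$ locally uniformly on $\Omega_\mu$.

Up to constants, the Brenier potentials $\psi_n$ converge to $\psi$ locally uniformly on $\Omega_\mu$. Indeed, by (F3), each point in the support of the limiting plan is a limit of points on the graphs of $\nabla\psi_n$. Given a compact subset of $\Omega_\mu$, choose finitely many such points whose first coordinates contain it in the interior of their convex hull. Monotonicity against the approximating points bounds $\nabla\psi_n$ on the compact set. Every subsequential limit of the normalized $\psi_n$ then has gradient $\nabla\psi$ almost everywhere.

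Consequently (2) passes to the limit in the sense of distributions. Taking small $h$ along the coordinate axes shows that the convex function $\psi$ has a locally bounded Hessian. So $\psi\in C^{1,1}_{\rm loc}(\Omega_\mu)$, and (2) holds almost everywhere. ∎

### B.2 Proof of Lemma 3.1

**Step 1: Bound the Jacobian.** Put $F=\|f_\mu\|_\infty^{1/d}$ and
$$
m(t)=1+\sup_{x\in B(x_0,t)}w_\nu\{\nabla\psi(x)\},\qquad 0<t<r .
$$
The function $w_\nu\circ\nabla\psi$ is lower semicontinuous, so an upper bound valid almost everywhere on an open ball is valid everywhere on it. In particular, $m(t)$ is finite by (F2) and Theorem 3.1.

Let $L=\{w_\nu\le1\}$, so that $\|f_\nu\|_\infty\mathsf{Leb}(L)\le e$. Work in a basis $e_1,\dots,e_d$ satisfying (6). Let $x\in B(x_0,t)$ and $0<s<r-t$. By convexity and (4),
$$
\psi(x+se_i)+\psi(x-se_i)-2\psi(x)\le s\{\partial_i\psi(x+se_i)-\partial_i\psi(x-se_i)\}\le s\,\ell_i\,m(t+s).
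$$
Theorem 3.1 gives $\partial_{ii}\psi(x)\le(d+v)\ell_i\,m(t+s)/s$ almost everywhere. Combining (F2), Hadamard's inequality and (6),
$$
e^{w_\nu\{\nabla\psi(x)\}}=\frac{\|f_\nu\|_\infty\det\nabla^2\psi(x)}{f_\mu(x)}\le e^{v+1}\left\{\frac{d(d+v)\,m(t+s)}{sF}\right\}^d .
$$

**Step 2: Absorb the right-hand side.** Take logarithms, and use $d\log m\le m/2+d\log(2d)-d$ together with $d\ge2$. This gives
$$
m(t)\le\tfrac12m(t+s)+v+d\log\frac{2d^2(d+v)}{sF}.
$$
Iterate from $t=r/4$ with steps $s_j=2^{-j-2}r$, $j\ge0$. The radii stay below $3r/4$, so the remainder tends to zero. Therefore
$$
m(r/4)\le\sum_{j\ge0}2^{-j}\left\{v+d\log\frac{2^{j+3}d^2(d+v)}{rF}\right\}=2v+2d\log\frac{16d^2(d+v)}{rF}. \qquad∎
$$

### B.3 Proof of Theorem 3.2

Put $\sigma=d+\log(1/\alpha)$. Since $\sigma$ lies between $\max\{d,\log(d/\alpha)\}$ and twice that number,
$$
\tfrac12\min\{d,\log(d/\alpha)\}\le\frac{d\log(d/\alpha)}{\sigma}\le\min\{d,\log(d/\alpha)\}. \tag{10}
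$$

**Step 1: Place the region in a density level set.** We apply Lemma 3.1 with $\mu=Q$ and $\nu=M_\#P$, at points $u\in\mathbb B_{1-\alpha}$. Note that $w_\nu\{\nabla\psi_M(u)\}=w_P\{G_M(u)\}$.

If $Q$ is uniform on the unit ball, then $q_\star=(1-\alpha)^{1/d}\le1-\alpha/d$ and $\|f_Q\|_\infty^{1/d}\ge1/2$. Taking $v=0$ and $r=\alpha/d$ gives (3).

For a general radial log-concave $Q$, dilating $Q$ does not change the region. We may thus assume that the unit ball has mass $1-\alpha/2$. The density is radially nonincreasing, so $q_\star^d\le(1-\alpha)/(1-\alpha/2)\le1-\alpha/2$. For $\|u\|<1$, the set $\{w_Q\ge w_Q(u)\}$ has mass at least $\alpha/2$. With (5), these facts give
$$
1-q_\star\ge\frac{\alpha}{2d},\qquad \|f_Q\|_\infty^{1/d}\ge\frac14,\qquad w_Q\le3\sigma\ \text{ on }B(0,1). \tag{11}
$$
Since $\sigma\le d/\alpha$, Lemma 3.1 yields $G_M(\mathbb B_{1-\alpha})\subseteq\{w_P\le t\}$, where
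$$
t=6\sigma+2d\log(512d^4/\alpha^2)\le Cd\log(d/\alpha).
$$

**Step 2: Compare with the minimum volume.** Suppose $P(A)\ge1-\alpha$. Then $1/\|f_P\|_\infty\le2\,\mathsf{Leb}(A)$, and
$$
\mathsf{Leb}(\{w_P\le\sigma\}\setminus A)\le\frac{\alpha e^\sigma}{\|f_P\|_\infty}\le2e^d\,\mathsf{Leb}(A).
$$
Thus $\mathsf{Leb}\{w_P\le\sigma\}\le(1+2e^d)\mathcal V_P\le4^d\mathcal V_P$. By (4), $R_P(M)\le4t/\sigma$. Together with (10), this proves (i) and the upper bound in (ii).

**Step 3: Reduce the lower bound to a triangular map.** Let $P_0$ have a radial nonincreasing density. For any radial $Q$, its Euclidean transport map is radial, so $R_{P_0}(I)=1$. Put $P_\epsilon=(M_\epsilon)_\#P_0$, with $M_\epsilon$ as in (F4). By (1), $R_{P_\epsilon}(M_\epsilon^{-1})=1$, and hence $\mathsf{Gain}(P_\epsilon)=R_{P_0}(M_\epsilon)$.

Let $T$ be the Knothe–Rosenblatt map from $P_0$ to $Q$. By (F4), $T_{M_\epsilon}\to T$ almost everywhere along a sequence. Fatou's lemma gives
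$$
\sup_{\epsilon>0}\mathsf{Gain}(P_\epsilon)^d\ge\frac{\mathsf{Leb}\{y:f_{P_0}(y)>0,\ \|T(y)\|<q_\star\}}{\mathcal V_{P_0}} . \tag{12}
$$

**Step 4: Estimate the conditional tails of the score.** Take $f_{P_0}(y)\propto e^{-\|y\|}$. By (5), the ball of radius $2\sigma$ has mass at least $1-\alpha$, so
$$
\mathcal V_{P_0}^{1/d}\le C\sigma/\sqrt d. \tag{13}
$$
Let $Y\sim P_0$, $U\sim Q$ and $u=T(y)$, and write $y_{<i}=(y_1,\dots,y_{i-1})$. All the conditional laws are symmetric. We may therefore define $E_i$ by
$$
e^{-E_i}=\mathbb P(|Y_i|\ge|y_i|\mid Y_{<i}=y_{<i})=\mathbb P(|U_i|\ge|u_i|\mid U_{<i}=u_{<i}).
$$
The density of $Y_{\le i}$ is radial, and its logarithm is $1$-Lipschitz. With $r=\|y_{<i}\|$, the conditional density $g$ of $|Y_i|$ thus satisfies $-(\log g)'(t)\le\min\{1,t/r\}$.

By monotonicity of the likelihood ratios, $|Y_i|$ is conditionally stochastically larger than both $\operatorname{Exp}(1)$ and $\sqrt r\,|Z|$, where $Z\sim N(0,1)$. Jensen's inequality gives $\mathbb P(|Z|\ge a)=e^{-a^2/2}\,\mathbb Ee^{-a|Z|}\ge e^{-a^2/2-a}$. Therefore
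$$
E_i\le\min\left\{|y_i|,\ \frac{y_i^2}{2\|y_{<i}\|}+\frac{|y_i|}{\|y_{<i}\|^{1/2}}\right\}, \tag{14}
$$
where only the first term is used for $i=1$.

**Step 5: Find a large accepted set.** Let $Q$ be uniform on the unit ball, and put $k_i=d-i+2$. Given $U_{<i}$, the variable $U_i^2/(1-\|U_{<i}\|^2)$ has law $\operatorname{Beta}(1/2,k_i/2)$. This is stochastically smaller than $\operatorname{Beta}(1,k_i/2)$, whose tail at $a$ is $(1-a)^{k_i/2}$. Hence
$$
e^{-E_i}\le\left(\frac{1-\|u_{\le i}\|^2}{1-\|u_{<i}\|^2}\right)^{k_i/2},
\qquad\text{so}\qquad
-\log(1-\|u\|^2)\le\sum_{i=1}^d\frac{2E_i}{k_i}.
$$
Put $\tau=\log(d/\alpha)/200$, and consider
$$
A=\{y:\ \tau d\le|y_1|\le2\tau d,\ \ |y_i|\le\tau k_i/\sqrt d\ \text{ for }i\ge2\}.
$$
On $A$, (14) gives $E_1/k_1\le2\tau$, and $E_i/k_i\le(\tau/2+\sqrt\tau)/d$ for $i\ge2$. Since $d/\alpha\ge4$ and $1-q_\star^2\le3\alpha/d$,
$$
-\log(1-\|u\|^2)\le5\tau+2\sqrt\tau<\tfrac15\log(d/\alpha)\le\log\frac d{3\alpha}\le-\log(1-q_\star^2).
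$$
Thus $\|T\|<q_\star$ on $A$. Finally,
$$
\mathsf{Leb}(A)\ge(2\tau/\sqrt d)^d\,d!\ge\{c\sqrt d\log(d/\alpha)\}^d .
$$
Combining (10), (12) and (13) proves the lower bound in (ii). ∎

### B.4 Proof of Proposition 3.1

**Step 1: Treat the spherical uniform reference.** Keep $P_0$ and the notation of Step 4 above. Integrating out the last $d-i$ coordinates shows that the density of $U_{\le i}$ is $\|u_{\le i}\|^{1-i}$ times a nonincreasing function of $\|u_{\le i}\|$.

For $i\ge3$, the conditional density of $|U_i|/\|U_{<i}\|$ therefore has a nonincreasing ratio to $t(1+t^2)^{-i/2}$. After normalization, the latter has tail $(1+t^2)^{-(i-2)/2}$. Hence $e^{-E_i}\le(\|u_{<i}\|/\|u_{\le i}\|)^{i-2}$, and
$$
\log\|u\|\le\log\|u_{\le2}\|+\sum_{i=3}^d\frac{E_i}{i-2}.
$$
Let $A_2$ be the set of $(y_1,y_2)$ for which $\|u_{\le2}\|\le e^{-d}$. Its probability is at least $\mathbb P(\|U\|\le e^{-d})=e^{-d}$. The density of $(Y_1,Y_2)$ has a $1$-Lipschitz logarithm, so it is at most $1/(2\pi)$. Thus $A_2$ has area at least $e^{-d}$.

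Put $b=c_0\sqrt d$. Let $A$ consist of the $y$ with $(y_1,y_2)\in A_2$ and $bi\le|y_i|\le2bi$ for $i\ge3$. On $A$ we have $E_3\le6b$, and $\|y_{<i}\|\ge cb\,i^{3/2}$ for $i\ge4$. By (14), $E_i\le C(b\,i^{1/2}+b^{1/2}i^{1/4})$ for all $i\ge3$. For a small universal $c_0$,
$$
\sum_{i=3}^d\frac{E_i}{i-2}\le C\big(c_0d+\sqrt{c_0d}\big)\le d/2 .
$$
Then $\|T\|\le e^{-d/2}<1-\alpha=q_\star$ on $A$. Also
$$
\mathsf{Leb}(A)\ge e^{-d}(2b)^{d-2}d!/2\ge(cd^{3/2})^d .
$$
Part (i) follows from (12) and (13).

**Step 2: Drop log-concavity of the score.** Let $Q$ be uniform on the unit ball, and take
$$
P_0=(1-\alpha)\operatorname{Unif}\{B(0,\eta)\}+\alpha Q .
$$
Then $\mathcal V_{P_0}\to0$ as $\eta\to0$. On $\{y_1>\eta\}$, the map $T$ is given by a formula that does not involve $\eta$. Its first coordinate solves $\mathbb P(U_1\ge u_1)=\alpha\,\mathbb P(U_1\ge y_1)$, and it maps the slice at $y_1$ to the slice at $u_1$ by a dilation.

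As $y\to0$ with $y_1>0$, this formula tends to $(a,0,\dots,0)$, where $\mathbb P(|U_1|\ge a)=\alpha$. Since $\mathbb P(|U_1|\ge q_\star)<\mathbb P(\|U\|\ge q_\star)=\alpha$, we have $a<q_\star$. So there is $r_0>0$, independent of $\eta$, with $\|T\|<q_\star$ on $B(0,r_0)\cap\{y_1>\eta\}$. The right-hand side of (12) therefore diverges as $\eta\to0$. ∎

### B.5 Proof of Theorem 4.1

We first show that every Brenier map between log-concave laws satisfies
$$
D_\nu\{\nabla\psi(x_0)\}\ge D_\mu(x_0)^{C_d},\qquad x_0\in\Omega_\mu. \tag{15}
$$

**Step 1: Normalize.** The change of variables $(x,y)\mapsto(Ax+a,A^{-\top}y+b)$ preserves depths and gradients of convex functions. We may thus assume that $\mu$ is isotropic and $\nu=\Lambda_\#\nu_0$, where $\nu_0$ is isotropic and $\Lambda=\operatorname{diag}(\lambda_i)\succ0$.

Put $G=\Lambda^{-1}\nabla\psi$ and $\delta=D_\mu(x_0)\in(0,1/2]$. Since $\delta\le1/2$, constants depending only on $d$ can be absorbed into powers of $\delta$.

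**Step 2: Bound the Hessian on both sides.** By (F5), $D_\mu\ge\delta/2$ on $B(x_0,\delta/2)$. Separating $x$ from the convex set $\{w_\mu<w_\mu(x)\}$ and using (5) gives $D_\mu(x)\le2^de^{-w_\mu(x)/2}$. Thus $w_\mu\le C_d\log(1/\delta)$ on that ball. Lemma 3.1 and (F5) then give
$$
f_{\nu_0}(G)\ge\delta^{C_d},\qquad \|G\|\le\delta^{-C_d}\qquad\text{on }B(x_0,\delta/4). \tag{16}
$$
Apply Theorem 3.1 with $h=\delta e_i/8$. By (16), $\partial_{ii}\psi\le\delta^{-C_d}\lambda_i$ almost everywhere on $B(x_0,\delta/8)$. So the matrix $\Lambda^{-1/2}\nabla^2\psi\,\Lambda^{-1/2}$ has trace at most $\delta^{-C_d}$. By (F2), its determinant is $f_\mu/f_{\nu_0}(G)\ge\delta^{C_d}$. Consequently,
$$
\delta^{C_d}\Lambda\preceq\nabla^2\psi\preceq\delta^{-C_d}\Lambda\qquad\text{a.e. on }B(x_0,\delta/8). \tag{17}
$$

**Step 3: Surround the image point.** Let $K$ be the convex hull of $\{G(x)-G(x_0):\|x-x_0\|\le\delta/16\}$, and let $h_K$ be its support function. By (16) and (17), there is $\epsilon=\delta^{C_d}$ such that $K\subseteq B(0,1/\epsilon)$ and, for every $z\ne0$,
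$$
h_K(\Lambda z)\ge\Big\langle z,\ \nabla\psi\Big(x_0+\frac{\delta z}{16\|z\|}\Big)-\nabla\psi(x_0)\Big\rangle\ge\epsilon\,\frac{\langle z,\Lambda z\rangle}{\|z\|}.
$$
Suppose every nonzero coordinate of $\theta=\Lambda z$ has modulus at least $t$. Then $\langle z,\Lambda z\rangle=\sum_i|\theta_i||z_i|\ge t\|z\|$, and so $h_K(\theta)\ge\epsilon t$.

Now let $\theta$ be any unit vector, and put $t_j=d^{-1/2}\{\epsilon^2/(2\sqrt d)\}^j$. Some $|\theta_i|$ is at least $t_0$. Hence one of the $d$ intervals $[t_{j+1},t_j)$, $0\le j<d$, contains no $|\theta_i|$. Obtain $\tilde\theta$ from $\theta$ by setting to zero the coordinates of modulus below $t_j$. Then
$$
h_K(\theta)\ge h_K(\tilde\theta)-\frac{\|\theta-\tilde\theta\|}{\epsilon}\ge\epsilon t_j-\frac{\sqrt d\,t_{j+1}}{\epsilon}=\frac{\epsilon t_j}2\ge\delta^{C_d}.
$$
Thus $K\supseteq B(0,\delta^{C_d})$. By (16) and log-concavity, $f_{\nu_0}\ge\delta^{C_d}$ on $G(x_0)+K$. Every halfspace containing $G(x_0)$ therefore has $\nu_0$-mass at least $\delta^{C_d}$, after enlarging $C_d$. This proves (15).

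**Step 4: Reverse the roles.** Apply (15) to the Brenier maps from $Q$ to $M_\#P$ and back. Both are continuous by Theorem 3.1. Both send interior points to interior points, because these are exactly the points of positive depth. They are inverse to each other almost everywhere, and hence everywhere on the interiors. The two instances of (15) are the two inequalities of the theorem. ∎

### B.6 Proof of Corollary 4.1

Normalize $Q$ as in (11), and let $u\in\mathbb B_{1-\alpha}$. Then $f_Q\ge4^{-d}e^{-3\sigma}$ on $B(u,\alpha/(2d))$, so $D_Q(u)\ge\alpha^{C_d}$.

Put $u'=G_{M'}^{-1}\{G_M(u)\}$. Two applications of Theorem 4.1 give $D_Q(u')\ge\beta$, where $\beta=\alpha^{C_d}$ with a larger $C_d$. Every point outside $\mathbb B_{1-\beta}$ has depth at most $\beta/2$. Hence $u'\in\mathbb B_{1-\beta}$. ∎
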